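# RADIAL-ASYMPTOTIC DERIVATIVES AND THE DIMENSION OF DESCENT IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peano showed that a point can minimize a smooth function along every line without being a local minimizer. We determine how many dimensions are needed in place of one. Consider a $C^\infty$ multiobjective problem with inequality constraints on a Banach space. Take a Fritz John point with finite Tjurina number $\tau$, at which the objectives and active constraints number $r$. This point is locally weakly efficient if and only if it is so on every affine subspace through it of dimension at most $\min\{\tau+1,\lfloor(\tau+1)/2\rfloor+r-1\}$. Equivalently, it satisfies the necessary condition of order $\min\{\tau+1,\lfloor(\tau+1)/2\rfloor+r\}$ obtained by iterating Tung's radial-asymptotic derivative. No constraint qualification is needed, and both numbers are optimal for all $\tau$ and $r$.

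In generic $p$-parameter families of finite-dimensional problems with $q$ objectives, the same equivalences hold at every parameter, with $p+q-1$ in place of $\tau$. For one objective and no constraints, the resulting dimension $\lfloor p/2\rfloor+1$ is optimal. In contrast, for $p+q\ge256$ there are open sets of unconstrained families in which polynomial test curves and contingent derivatives need order greater than $2^{(p+q)^{1/4}-2}$.

**Key words:** *radial-asymptotic derivatives, vector optimization, necessary and sufficient optimality conditions, Peano's example, Tjurina number, parameterized problems*

**Mathematics Subject Classification:** *90C46, 90C29, 90C31, 49J52, 58K05*

## 1 Introduction

Generalized derivatives are introduced in optimization so that necessary conditions reject more nonoptimal points. The higher-order contingent derivatives [1] test a point along polynomial curves. Penot's asymptotic cones [16] and the extended tangent cones of Gorokhovik [8] relax the scale of the last term of the curve. Tung [22] left that scale entirely free in his second-order radial-asymptotic derivative. His necessary condition rejects the origin for $-x^3$, which the second-order contingent and asymptotic conditions cannot do. His sufficient condition, however, reduces to a first-order one in finite dimensions. It is natural to ask when the necessary condition is itself sufficient, and how often its construction must be repeated when it is not.

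At a critical point of a smooth scalar function, Tung's condition amounts to local minimality along every line. The question is therefore the one raised by Peano's function $(y-x^2)(y-2x^2)$; see [10] for its history and [5] for its role in higher-order conditions. Repeating Tung's construction replaces lines by planes, three-dimensional subspaces, and so on. We thus have to find the least dimension of a subspace in which a nonoptimal point can be improved.

Earlier work measures degeneracy in other ways. Studniarski [20] and Ivanov [11] characterize isolated minimizers of a prescribed order. Pham [17, 18] studies local minimality through tangency varieties and Taylor polynomials. Wan [23] stratifies the local Pareto optima of typical mappings. Drusvyatskiy, Ioffe and Lewis [6] show that second-order conditions characterize the minimizers of semialgebraic problems for almost every perturbation. Descriptions valid at every parameter have been obtained by classifying singularities, for one parameter in [12] and for constraint systems with at most four parameters in [9]. To our knowledge, no bound on the dimension of a descent subspace in terms of the degeneracy was known.

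For integers $\nu\ge2$ and $r\ge1$, put
$$
\delta(\nu,r)=\min\{\nu,\lfloor\nu/2\rfloor+r-1\},\qquad m(\nu,r)=\min\{\nu,\lfloor\nu/2\rfloor+r\}.
$$
We consider smooth problems with the componentwise order and inequality constraints, and let $r$ count the objectives and active constraints. We prove that subspaces of dimension $\delta(\nu,r)$, and the radial-asymptotic condition of order $m(\nu,r)$, decide local weak efficiency in two situations.

- At a Fritz John point with finite Tjurina number $\tau$, in any Banach space, one can take $\nu=\tau+1$. Neither number can be lowered (Theorem 4.1 and Example 4.6).
- At every feasible point of every member of a generic $p$-parameter family on $\mathbb R^n$ with $q$ objectives, one can take $\nu=p+q+1$ (Theorem 5.1).

Neither bound involves the number of variables. The free scales are essential for the second: on open sets of families, polynomial curves need a degree that is exponential in a power of $p+q$ (Theorem 5.3).

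The proofs count the orders of vanishing of all smooth functions along one descent arc. Following a minimizing arc is the method of tangencies [17]. Comparing perturbations with the gradient along such an arc goes back to Teissier's polar curves [21]. The factor $1/2$ comes from the elementary lower bound for the size of a sumset.

Section 2 fixes the notation, and Section 3 defines the higher-order derivatives. Section 4 treats a single problem, and Section 5 treats parameterized problems.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and smooth means $C^\infty$. Inequalities between vectors are componentwise. We write $e=(1,\dots,1)$, $\psi(y)=\max_i y_i$ and $C=\mathbb R^q_+$. For smooth $f:X\to\mathbb R^q$ and $g:X\to\mathbb R^l$, where $q\ge1$ and $l\ge0$, consider
$$
\text{(VP)}\qquad \min f(x)\quad\text{subject to}\quad g(x)\le0.
$$
Let $x_0$ be feasible. A feasible point $x$ is *better* than $x_0$ if $f(x)<f(x_0)$. We call $x_0$ a *local solution*, or locally weakly efficient, if it is not a limit of better points. It is a local solution *on* an affine subspace through $x_0$ if it is not a limit of better points of that subspace.

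When $x_0$ is fixed, we translate it to $0$. We let $H=(H_1,\dots,H_r)$ consist of the components of $f-f(x_0)$ and the active constraints, so that $H(0)=0$. The unit simplex of $\mathbb R^r$ is denoted by $\Lambda$. The ring of smooth function germs at $0$ is $\mathcal E$, and its maximal ideal is $\mathfrak m$.

**Definition 2.1.** A set $A\subseteq\{1,\dots,r\}$ is *critical* if $\lambda^TDH(0)=0$ for some $\lambda\in\Lambda$ supported in $A$. The point $x_0$ is a *Fritz John point* if a critical set exists. With $H_A=(H_i)_{i\in A}$, put
$$
\tau_A=\dim_{\mathbb R}\ \mathcal E^A\Big/\Big(\{DH_A\cdot\xi:\ \xi\text{ a smooth vector field germ}\}+\sum_{i\in A}H_i\,\mathcal E^A\Big).
$$
The *Tjurina number* $\tau$ of a Fritz John point is the maximum of $\tau_A$ over the critical sets.

Here $\tau_A$ is the usual extended contact codimension of $H_A$, and $\tau\ge1$. For a scalar unconstrained problem on $\mathbb R^n$ with $f(0)=0$, one has $\tau=\dim\mathcal E/(f,\partial_1f,\dots,\partial_nf)$, which is at most the Milnor number. Thus $\tau=1$ at a nondegenerate critical point, $\tau=2$ for $-x^3$, and $\tau=3$ for Peano's function.

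A function of $t>0$ has *order* $w$ if it equals $ct^w+o(t^w)$ as $t\to0^+$, with $c\ne0$. Order $\infty$ and the symbol $O(t^\infty)$ both mean that the function vanishes for small $t$.

We use standard facts on semialgebraic sets, including semialgebraic choice and partition into Nash (analytic semialgebraic) manifolds [3]. We also need Puiseux's theorem with parameters, in the following form.

**Lemma 2.2** (cf. [15])**.** *Let $M$ be a Nash manifold and let $a:M\times(0,1)\to\mathbb R$ be semialgebraic. There is an open dense semialgebraic set $M'\subseteq M$ with the following property. For every $s_0\in M'$ there are a neighborhood $U$ of $s_0$ and $t_0>0$ such that, on $U\times(0,t_0)$, either $a=0$ or*
$$
a(s,t)=t^w\,b(s,t^{1/N}).
$$
*Here $w\in\mathbb Q$, $N\ge1$ is an integer, and $b$ is analytic and nonvanishing near $(s_0,0)$.*

We recall why $M'$ can be taken semialgebraic. Work in Nash charts. By cylindrical decomposition, $a$ is continuous and of constant sign on some $U\times(0,t_0)$ for all $s_0$ outside a nowhere dense semialgebraic set. Where $a\ne0$, it is a root of a squarefree polynomial over $\mathbb R[s,t]$ with nonzero constant term. Outside a proper algebraic set of points $s_0$, the extreme coefficients and the discriminant of this polynomial are powers of $t$ times units. The Abhyankar–Jung theorem then gives the stated form.

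In particular, the derivatives of $a$ with respect to $s$ are $O(t^w)$.

## 3 Higher-Order Radial-Asymptotic Derivatives

**Definition 3.1.** Let $Y$ be a normed space, $F:X\rightrightarrows Y$, $(x_0,y_0)\in\operatorname{gr}F$ and $m\ge1$. Let $(u_i,v_i)\in X\times Y$ for $1\le i<m$, and let $u\in X$. The *$m$th-order radial-asymptotic derivative*
$$
D^m_SF(x_0,y_0,u_1,v_1,\dots,u_{m-1},v_{m-1})(u)
$$
consists of all $v\in Y$ for which there are sequences $t_{i,j}\to0^+$, $\rho_j>0$ and $(u_j',v_j')\to(u,v)$, as $j\to\infty$, such that $t_{i+1,j}/t_{i,j}\to0$, $\rho_ju_j'\to0$ and
$$
y_0+\sum_{i<m}t_{i,j}v_i+\rho_jv_j'\in F\Big(x_0+\sum_{i<m}t_{i,j}u_i+\rho_ju_j'\Big).
$$

For $m=1$ this is Shi's TP-derivative [19]. For $m=2$ it is the derivative of [22, Definition 3.1].

With (VP) we associate the profile map given by $F(x)=f(x)+C$ for feasible $x$ and $F(x)=\emptyset$ otherwise. The *radial-asymptotic condition of order $m$* is
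$$
(\mathrm N_m)\qquad D^m_SF(x_0,f(x_0),u_1,v_1,\dots,u_{m-1},v_{m-1})(u)\cap(-\operatorname{int}C)=\emptyset
$$
for all $u,u_i\in X$ and $v_i\in-C$. Condition $(\mathrm N_2)$ is that of [22, Proposition 4.1] with $Q=\operatorname{int}C$.

**Proposition 3.2.** *Condition $(\mathrm N_m)$ fails if and only if there are a subspace $\Pi$ of dimension at most $m-1$ and feasible points*
$$
x_j=x_0+w_j+\rho_ju_j'\qquad\text{with}\qquad f(x_j)\le f(x_0)-\rho_je,
$$
*where $w_j\in\Pi$, $w_j\to0$, $\rho_j>0$, $(u_j')$ converges and $\rho_ju_j'\to0$.*

*Proof.* Suppose that $(\mathrm N_m)$ fails, and let $\Pi$ be the span of the $u_i$. For some $\varepsilon>0$ we have $v_j'\le-\varepsilon e$ for large $j$. Since $v_i\le0$, it suffices to replace $(\rho_j,u_j')$ by $(\varepsilon\rho_j,u_j'/\varepsilon)$.

For the converse we use the Frenet frame of a sequence (cf. [4]). Give $\Pi$ an inner product. If $w_j\ne0$ for large $j$, pass to a subsequence with $w_j/\|w_j\|\to u_1$, and put $t_{1,j}=\langle w_j,u_1\rangle$. The remainder $w_j-t_{1,j}u_1$ is orthogonal to $u_1$ and is $o(t_{1,j})$. Repeat the construction with this remainder. After at most $m-1$ steps the remainder vanishes along a subsequence.

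Complete the list with zero vectors and successively smaller scales. Then $w_j=\sum_{i<m}t_{i,j}u_i$, and $-e$ belongs to the derivative with all $v_i=0$. □

**Corollary 3.3.** *A local solution satisfies $(\mathrm N_m)$ for every $m$. If $(\mathrm N_m)$ holds, then $x_0$ is a local solution on every affine subspace through $x_0$ of dimension less than $m$.*

*Proof.* The points $x_j$ in Proposition 3.2 are better than $x_0$ and tend to it. For the second assertion, apply the proposition to better points of the subspace, with $u_j'=0$ and $\rho_j=-\psi(f(x_j)-f(x_0))$. □

## 4 Necessary and Sufficient Optimality Conditions

**Theorem 4.1.** *Let $x_0$ be a Fritz John point of* (VP) *with $\tau<\infty$, and put $\nu=\tau+1$. The following are equivalent.*

(a) *$x_0$ is a local solution.*

(b) *$x_0$ is a local solution on every affine subspace through $x_0$ of dimension at most $\delta(\nu,r)$.*

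(c) *Condition $(\mathrm N_m)$ holds for $m=m(\nu,r)$.*

At a point which is not a Fritz John point, Gordan's theorem gives a line of descent, and $(\mathrm N_1)$ already fails. The proof of the theorem uses the following notion.

**Definition 4.2.** A *descent arc* with exponent $\theta\in[1,\infty)$ is a map
$$
\gamma(t)=\sum_{1\le w\le\theta}t^wa_w+o(t^\theta),\qquad a_w\in X,\quad a_1\ne0,
$$
where the sum is finite, such that for some $c>0$ and $\lambda(t)\in\Lambda$,
$$
\psi(H(\gamma(t)))\le-ct^\theta,\qquad \|\lambda(t)^TDH(\gamma(t))\|=O(t^{\theta-1}).\tag{4.1}
$$
Its *index* is the number of distinct orders less than $\theta$ among the functions $\eta\circ\gamma$, $\eta\in\mathcal E$.

By Taylor's formula, every $\eta\circ\gamma$ is a finite sum of powers of $t$ plus $o(t^\theta)$. Hence the index equals the codimension of the ideal $\{\eta:\eta\circ\gamma=O(t^\theta)\}$. It is at least $\theta$, because $0,1,\dots,\lceil\theta\rceil-1$ occur as orders.

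Let $\pi:\mathbb R^r\to\mathbb R^r/\mathbb Re$ be the quotient map.

**Proposition 4.3.** *Suppose that there is a descent arc of index at most $\nu$, where $\nu\ge2$. Suppose also that $X$ is finite dimensional or that $\pi DH(0)$ is onto. Then statements* (b) *and* (c) *of Theorem 4.1 both fail for this $\nu$.*

*Proof.* Put $\gamma_b(t)=\sum_{w\le b}t^wa_w$ and $\Pi_b=\operatorname{span}\{a_w:w\le b\}$. The dimension of $\Pi_b$ increases at $b=w$ exactly when some continuous linear form has order $w$ along $\gamma$. The constants have order $0$, so the vectors $a_w$ with $w<\theta$ span a space of dimension at most $\nu-1$.

For small $t$ we have $H(\gamma_\theta(t))\le-\frac c2t^\theta e$. Thus $x_0$ is not a local solution on $\Pi_\theta$, and $\dim\Pi_\theta\le\nu$. Proposition 3.2, applied with $\rho=\frac c2t^\theta$ and $u'=\frac2ca_\theta$, shows that $(\mathrm N_\nu)$ fails.

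By Corollary 3.3, it remains to find better points tending to $0$ in a subspace of dimension at most $\lfloor\nu/2\rfloor+r-1$. Let $b=\max\{1,\theta/2\}$ and $J=\dim\Pi_b$. If $\theta<2$, then $J=1$. Otherwise there are linear forms with orders $w_1<\dots<w_J\le\theta/2$. The constants, these forms and their products realize the orders
$$
0<w_1<\dots<w_J<w_1+w_J<\dots<w_{J-1}+w_J<\theta.
$$
In both cases $2J\le\nu$.

We now replace the tail $z(t)=\gamma(t)-\gamma_b(t)=o(t^b)$ by a vector of a fixed small subspace. Put $B(t)=\pi DH(\gamma(t))$. We claim that there is a subspace $W$ with $\dim W\le r-1$ such that, along a sequence $t\to0^+$, one can find $z'(t)\in W$ with
$$
B(t)(z'(t)-z(t))=0,\qquad z'(t)=O(\|z(t)\|).\tag{4.2}
$$

If $\pi DH(0)$ is onto, take for $W$ a complement of its kernel. Then $B(t)|_W$ has a uniformly bounded inverse. If $X=\mathbb R^n$, choose a sequence along which the spaces $(\ker B(t))^\perp$ have constant dimension and converge, and let $W$ be their limit. The orthogonal projection of $W$ onto $(\ker B(t))^\perp$ then has a uniformly bounded inverse. This proves the claim in both cases.

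By (4.2), $DH(\gamma)(z'-z)=se$ for a scalar $s$. Pairing with $\lambda(t)$ and using (4.1) gives $s=O(t^{\theta-1})\,o(t)=o(t^\theta)$. Moreover $\|z'-z\|^2=o(t^\theta)$. Therefore
$$
H(\gamma_b+z')=H(\gamma)+o(t^\theta)<0.
$$
The points $\gamma_b+z'$ lie in $\Pi_b+W$, as required. □

To construct arcs of small index, we first work with polynomials. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^r$ of degree at most $k$. Property (v) below is needed only in Section 5.

**Lemma 4.4.** *Every Nash submanifold $\Sigma\subseteq\mathcal P$ has an open dense semialgebraic subset $\Sigma'$ with the following property. For each $P\in\Sigma'$ with $P(0)=0$, there are $\theta\in[1,\infty]$, a nonempty set $I\subseteq\{1,\dots,n\}$ and a set $A\subseteq\{1,\dots,r\}$, together with semialgebraic arcs $\gamma^j(t)=O(t)$ and vectors $\lambda^j(t)\in\Lambda$, $1\le j\le|I|$, such that:*

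(i) *$(\gamma^j_i(t))_{i\in I}=t\zeta^j$, where the $\zeta^j$ form a basis of $\mathbb R^I$;*

(ii) *$\gamma^1(t)$ minimizes $\psi\circ P$ on the sphere of radius $t$ of some norm, and the minimum has order $\theta$;*

(iii) *$\lambda^j(t)$ is supported in $A$, and $P_i(\gamma^j)=O(t^\theta)$ for $i\in A$;*

(iv) *$\langle\lambda^j,\partial_iP(\gamma^j)\rangle$ vanishes for $i\notin I$ and is $O(t^{\theta-1})$ for $i\in I$;*

(v) *$\langle\lambda^j,R(\gamma^j)\rangle=O(t^\theta)$ for every $R$ in the tangent space $T_P\Sigma$.*

*Proof.* For $\xi\in(1,2)^n$ put $\|x\|_\xi=\max_i|x_i|/\xi_i$. Let
$$
\varphi(P,\xi,t)=\min\{\psi(P(x)):\|x\|_\xi=t\},
$$
and choose a semialgebraic minimizer $\gamma(P,\xi,t)$. Apply Lemma 2.2 on $M=\Sigma\times(1,2)^n$ to all the functions $\varphi$, $\gamma_i$, $\xi_it\pm\gamma_i$ and $P_i(\gamma)$. Let $\Sigma'$ be the projection of the common set $M'$.

Fix $(P,\xi^0)\in M'$ with $P(0)=0$. For nearby parameters and small $t$, the set $I=\{i:|\gamma_i|=\xi_it\}$ and the signs of the $\gamma_i$, $i\in I$, are constant. So are the order $\theta$ of $\varphi$ and the set $A=\{i:P_i(\gamma)=O(t^\theta)\}$. Since $P(0)=0$, we have $\theta\ge1$. Choose $\xi^1,\dots,\xi^{|I|}$ near $\xi^0$ with linearly independent projections to $\mathbb R^I$, and put $\gamma^j(t)=\gamma(P,\xi^j,t)$. This gives (i) and (ii).

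The point $\gamma^j(t)$ locally minimizes $\max_iP_i$ with respect to the coordinates outside $I$. Hence there is $\lambda^j(t)\in\Lambda$, supported on the indices attaining the maximum, such that $\langle\lambda^j,\partial_iP(\gamma^j)\rangle=0$ for $i\notin I$. This gives (iii) and the first part of (iv).

Fix $t$ and $j$. The differentiable function
$$
(P',\xi)\longmapsto\langle\lambda^j(t),P'(\gamma(P',\xi,t))\rangle-\varphi(P',\xi,t)
$$
is nonpositive and vanishes at $(P,\xi^j)$. Its derivative there is therefore zero. The coordinates of $\gamma$ in $I$ equal $\pm\xi_it$, and variations of the other coordinates contribute nothing. Thus
$$
\langle\lambda^j,R(\gamma^j)\rangle=D_P\varphi\cdot R\quad(R\in T_P\Sigma),\qquad
\pm t\langle\lambda^j,\partial_iP(\gamma^j)\rangle=\partial_{\xi_i}\varphi\quad(i\in I).
$$
Both right-hand sides are $O(t^\theta)$ by Lemma 2.2. □

**Lemma 4.5.** *Let $X=\mathbb R^n$, $\nu\ge2$ and $k=\nu+1$, and suppose that $x_0$ is not a local solution. Let $P$ be the Taylor polynomial of $H$ of degree $k$, with data satisfying* (i)–(iv) *of Lemma 4.4. Put $\beta=\min\{\theta,k\}$ and*
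$$
\mathcal N=\{R\in\mathcal E^r:\ \langle\lambda^j,R(\gamma^j)\rangle=O(t^\beta)\text{ for all }j\}.
$$
*If $\theta=1$ or $\operatorname{codim}\mathcal N\le\nu-1+|I|$, then $\gamma^1$ is a descent arc of index at most $\nu$.*

*Proof.* Let $\mathcal I_j=\{\eta\in\mathcal E:\eta\circ\gamma^j=O(t^\beta)\}$. We first show that $\operatorname{codim}\mathcal I_1\le\nu$. This is clear if $\theta=1$, so let $\theta>1$.

Since $\langle\lambda^j,e\rangle=1$, we have $\eta e\in\mathcal N$ if and only if $\eta\in\bigcap_j\mathcal I_j$. Hence $\bigcap_j\mathcal I_j$ has codimension at most $\nu-1+|I|$. The linear forms in $(x_i)_{i\in I}$ that vanish at $\zeta^1$ make up a subspace of $\mathcal I_1$ of dimension $|I|-1$. By (i) and $\beta>1$, this subspace meets $\bigcap_j\mathcal I_j$ only in $0$. It follows that $\operatorname{codim}\mathcal I_1\le\nu$.

Choose a coordinate of order one along $\gamma^1$. Its powers with exponents $0,\dots,\lceil\beta\rceil-1$ are independent modulo $\mathcal I_1$. So $\beta\le\nu<k$, and consequently $\theta=\beta$.

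By (ii), the minimum of $\psi\circ P$ on the sphere of radius $t$ is $ct^\theta+o(t^\theta)$ with $c\ne0$. On this sphere, $H-P=o(t^\theta)$ and $DH-DP=o(t^\theta)$. If $c>0$, then $\psi(H(x))>0$ for all small $x\ne0$, and $x_0$ would be a local solution. Hence $c<0$. Together with (iv), this gives (4.1). The expansion required in Definition 4.2 is the Puiseux expansion of $\gamma^1$. □

*Proof of Theorem 4.1.* Statement (a) implies (b) trivially, and it implies (c) by Corollary 3.3. Suppose that (a) fails. We verify the hypotheses of Proposition 4.3.

*Step 1: $X=\mathbb R^n$.* Apply Lemma 4.4 to $\Sigma=\{P\}$, with $P$ as in Lemma 4.5. If $\theta=1$, Lemma 4.5 applies at once. If $\theta>1$, then (iii) and (iv), applied to a cluster point of $\lambda^1(t)$, show that $A$ is critical.

The space $\mathcal N$ is an $\mathcal E$-module containing $\mathfrak m^k\mathcal E^r$. By (iii) and (iv), it also contains

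- every map whose components in $A$ vanish;
- $H_i\mathcal E^r$ for $i\in A$;
- $\mathcal E\,\partial_iH$ for $i\notin I$, and $\mathfrak m\,\partial_iH$ for $i\in I$.

After adding the $|I|$ vectors $\partial_iH$, $i\in I$, we obtain a space of codimension at most $\tau_A$. Thus $\operatorname{codim}\mathcal N\le\tau+|I|$. Lemma 4.5 gives a descent arc of index at most $\tau+1$.

*Step 2: $\dim X=\infty$.* Fix $\lambda^0\in\Lambda$ with $(\lambda^0)^TDH(0)=0$. Extend it to a basis $\mu^1=\lambda^0,\dots,\mu^s$ of $\{\mu:\mu^TDH(0)=0\}$. Put $Z_0=\ker DH(0)$, and let $B_i:Z_0\to Z_0^*$ be the restriction of $(\mu^i)^TD^2H(0)$.

The map $R\mapsto((\mu^i)^TDR(0)|_{Z_0})_i$ sends $\mathcal E^r$ onto $(Z_0^*)^s$. It annihilates each $H_i\mathcal E^r$, and it sends $DH\cdot\xi$ to $((\mu^i)^TD^2H(0)(\xi(0),\cdot)|_{Z_0})_i$. The full index set is critical, and $Z_0$ has finite codimension. Since $\tau<\infty$, the range of $(B_1,\dots,B_s)$ therefore has finite codimension in $(Z_0^*)^s$.

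In particular, $B_1$ has closed range of finite codimension. Being symmetric, it has a finite-dimensional kernel $N$. If $s\ge2$, the range of $(B_1,\dots,B_s)$ would meet $\{0\}\times(Z_0^*)^{s-1}$ in a finite-dimensional space, which is impossible. Hence $s=1$ and $DH(0)X=(\lambda^0)^\perp$. In particular, $\pi DH(0)$ is onto.

Suppose first that $\langle B_1v,v\rangle=-2c<0$ for some $v\in Z_0$. We can solve
$$
DH(0)w+\tfrac12D^2H(0)(v,v)=-ce
$$
for $w$. Then $tv+t^2w$ is a descent arc of exponent $2$ and index $2\le\nu$.

Otherwise $B_1$ is positive semidefinite. It is bounded below on a closed complement $Z$ of $N$ in $Z_0$. The inequality $\|B_1z\|^2\le\|B_1\|\langle B_1z,z\rangle$ then shows that its quadratic form is coercive on $Z$.

Choose $i_0$ with $\lambda^0_{i_0}>0$. The map $b=(H_i)_{i\ne i_0}$ and a linear projection onto $Z_0$ give local coordinates $(b,y,z)\in\mathbb R^{r-1}\times N\times Z$. By the implicit function theorem, the local minimizers of $\langle\lambda^0,H\rangle$ with respect to $z$ form a finite-dimensional manifold $M=\{z=\zeta(b,y)\}$. On $M$ we have $\partial_zH=0$.

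Replacing $z$ by $\zeta(b,y)$ does not increase $H_{i_0}$ and leaves the other components unchanged. So $x_0$ is not a local solution of the problem restricted to $M$. This restricted problem has the same critical sets. Because $\partial_zH=0$ on $M$, restriction of germs induces a surjection between the quotients in Definition 2.1. Its Tjurina number is therefore at most $\tau$.

Step 1 now gives a descent arc in $M$ of index at most $\nu$. Using $\partial_zH=0$ once more, we see that it satisfies (4.1) in $X$. Its index is unchanged. □

The next example shows that both numbers in Theorem 4.1 are optimal.

**Example 4.6.** Given $\tau\ge1$ and $r\ge1$, put $\nu=\tau+1$, $J=\lfloor\nu/2\rfloor$ and $n=J+r-1$. On $\mathbb R^n$, write $s=x_1$ and define
$$
H_i=x_{J+i}-s^{J+i}\quad(1\le i<r),\qquad
H_r=-\sum_{i<r}H_i+\sum_{i=2}^J(x_i-s^i)^2-\tfrac14s^\nu.
$$
Take any nonempty subset of these functions as objectives, and the others as constraints.

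Only the full index set is critical. Use $s$, the $x_i-s^i$ with $2\le i\le J$, and the $H_i$ with $i<r$ as coordinates. The quotient in Definition 2.1 is then $\mathbb R[s]/(s^{\nu-1})$, so the Tjurina number is $\tau$. The origin is not a local solution, since for $s>0$ we can make every $H_i$ equal to $-s^\nu/(4r)$.

At a better point, all $H_i$ are nonpositive. Summing them gives $s\ne0$ and
$$
|H_i|\le\tfrac14|s|^\nu\quad(i\le r),\qquad |x_i-s^i|\le\tfrac12|s|^{\nu/2}\quad(i\le J).
$$
Hence $|x_i-s^i|\le\frac12|s|^i$ for $i\le\min\{n,\nu\}$ when $|s|\le1$. For $j\le\min\{n,\nu\}$, every nonzero linear combination of $x_1,\dots,x_j$ therefore has absolute value at least $c|s|^j$ at better points near $0$, for some $c>0$.

On any subspace of dimension less than $j$, some such combination vanishes. Taking $j=\min\{n,\nu\}=\delta(\nu,r)$, we see that the origin is a local solution on every subspace of dimension less than $\delta(\nu,r)$.

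Now take $j=\min\{n,\nu-1\}=m(\nu,r)-1$. The scales $\rho$ in Proposition 3.2 are $O(|s|^\nu)=o(|s|^j)$. Hence $(\mathrm N_j)$ holds.

**Corollary 4.7.** *Condition $(\mathrm N_2)$ is sufficient for all problems with given finite $\tau\ge1$ and given $r$ if and only if $\tau=1$ or $(\tau,r)=(2,1)$.*

*Proof.* These are exactly the cases in which $m(\tau+1,r)=2$. □

The function $-x^3$ of [22, Example 4.4] belongs to the second case.

**Remark 4.8.** If $\tau=\infty$, finite-dimensional subspaces need not suffice. On $\ell^2$, the classical example $\sum_i(i^{-3}x_i^2-x_i^3)$ has a strict local minimum at $0$ on each of them. Yet it is negative at $2i^{-3}e_i$, where $e_i$ is the $i$th unit vector.

## 5 Parameterized Vector Optimization

We now consider smooth families
$$
(\mathrm{VP}_u)\qquad\min f(u,x)\quad\text{subject to}\quad g(u,x)\le0,\qquad u\in\mathbb R^p,\quad x\in\mathbb R^n,
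$$
with $q$ objectives and $l$ constraints. The case $p=0$ is allowed. The space of families carries the Whitney $C^\infty$ topology, and a property is *generic* if it holds on a residual set.

The Tjurina number can be much larger than $p$ in such families. For instance, a scalar function of $n$ variables with vanishing gradient and Hessian occurs stably for $p=n(n+1)/2$. Counting modulo $\mathfrak m^4$ gives $\tau\ge\binom{n+3}3-n^2-n-1$ at such a point. The following result therefore does not follow from Theorem 4.1.

**Theorem 5.1.** *For a generic family, statements* (a), (b) *and* (c) *of Theorem 4.1 are equivalent at every feasible point of every problem $(\mathrm{VP}_u)$, with $\nu=p+q+1$.*

*Proof.* There are finitely many possible active sets, so we may fix one, say $B$. Put $r=q+|B|$ and $k=\nu+1$. Let $\mathcal P_0\subseteq\mathcal P$ consist of the maps whose first $q$ components vanish at $0$.

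In Lemma 4.4, the set $\Sigma\setminus\Sigma'$ is semialgebraic and has smaller dimension than $\Sigma$. By induction on dimension, $\mathcal P_0$ has a finite partition into Nash manifolds for each of which one may take $\Sigma'=\Sigma$.

Let $\mathcal J(u,x)\in\mathcal P_0$ be the Taylor polynomial of degree $k$ of
$$
z\longmapsto\big(f(u,x+z)-f(u,x),\ g_B(u,x+z)\big).
$$
By Thom's jet transversality theorem [7], generically $\mathcal J$ is transversal to every member of the partition.

Let $x_0$ be feasible for $(\mathrm{VP}_u)$, with active set $B$, and suppose that it is not a local solution. Let $\Sigma$ be the member containing $P=\mathcal J(u,x_0)$. Take the data of Lemma 4.4 and the module $\mathcal N$ of Lemma 4.5.

By transversality, $\mathcal P$ is spanned by $T_P\Sigma$, the $p$ vectors $\partial_{u_i}\mathcal J$, the $n$ vectors $\partial_{x_i}\mathcal J$, and $q$ constant maps. Modulo those constants and $\mathfrak m^k\mathcal E^r$, we have $\partial_{x_i}\mathcal J=\partial_iP$.

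The module $\mathcal N$ contains $\mathfrak m^k\mathcal E^r$. By (iv) and (v), it also contains $T_P\Sigma$ and every $\partial_iP$ with $i\notin I$. Therefore
$$
\operatorname{codim}\mathcal N\le p+q+|I|=\nu-1+|I|.
$$
Lemma 4.5 and Proposition 4.3 show that (b) and (c) fail. As before, (a) implies both. □

For the lower bounds we use a device that turns parameters into objectives. Let $\Phi(w,x)$ be a scalar family with $w=(u,b)\in\mathbb R^p\times\mathbb R^{q-1}$ and $\partial_w\Phi(0,0)=0$. Take $(b,x)$ as the decision variable, and put
$$
f=\Big(b,\ \Phi(u,b,x)-\sum_ib_i\Big).\tag{5.1}
$$
For a family close to $f$, use its first $q-1$ components as new coordinates $b$ near the origin. The family then has the form (5.1) again, with some $\tilde\Phi$ close to $\Phi$, and its last component decreases in each $b_i$.

Let $(w_0,x_0)$ be near the origin, with $w_0=(u_0,b_0)$. If a nearby point $(b,x)$ improves every objective by at least $\rho>0$, then
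$$
\tilde\Phi(w_0,x)\le\tilde\Phi(w_0,x_0)-\rho.
$$
Conversely, if $x$ improves $\tilde\Phi(w_0,\cdot)$, then $(b,x)$ is better than $(b_0,x_0)$ for $b$ slightly below $b_0$. Finally, $x$ is a linear function of the original decision variable, so subspaces and polynomial curves project to subspaces and polynomial curves. It therefore suffices to prove the unconstrained lower bounds below for scalar families with $p+q-1$ parameters.

**Proposition 5.2.** *Let $J=\lfloor(p+q+1)/2\rfloor$, $n=J+q-1$ and $l=0$. Every family in a certain nonempty open set has a point that satisfies $(\mathrm N_J)$ but is not a local solution. In particular, for $q=1$ and $l=0$, the dimension $\lfloor p/2\rfloor+1$ and the order $\lfloor p/2\rfloor+2$ in Theorem 5.1 are optimal.*

*Proof.* On $\mathbb R^J$, with $s=x_1$ and $\varepsilon=1/100$, let
$$
\Phi=\sum_{i=2}^J(x_i-s^i)^2-\varepsilon s^{2J}+\sum_{i=1}^{2J-2}w_is^i.
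$$
This uses $2J-2\le p+q-1$ parameters. Any others are set to zero.

Let $\tilde\Phi$ be close to $\Phi$. Local minimization over $x_2,\dots,x_J$ gives a curve $c(w,s)$ close to $(s,s^2,\dots,s^J)$, and a minimal value $R(w,s)$ close to $-\varepsilon s^{2J}+\sum_i w_is^i$. For $\Phi$, the system
$$
\partial_s^iR=0,\qquad 1\le i\le2J-1,
$$
has a nondegenerate solution at $(w,s)=0$. Hence for $\tilde\Phi$ it has a nearby solution $(w_0,s_0)$.

Put $x_0=c(w_0,s_0)$ and $\sigma=s-s_0$. Since $\partial_s^{2J}R<0$ there, $x_0$ is not a local minimizer. Near $x_0$ we have
$$
\tilde\Phi(w_0,x)-\tilde\Phi(w_0,x_0)\ge\tfrac12\|x-c(w_0,s)\|^2-2\varepsilon\sigma^{2J}.
$$
Thus a better point satisfies $\|x-c(w_0,s)\|\le\frac15|\sigma|^J$, and its improvement is $O(\sigma^{2J})$.

The vectors $\partial_s^ic(w_0,s_0)/i!$, $1\le i\le J$, form a basis close to the standard one. In this basis, the $i$th coordinate of $x-x_0$ differs from $\sigma^i$ by at most $\frac12|\sigma|^J$. So at better points near $x_0$, each nonzero linear form in $x-x_0$ has absolute value at least a positive multiple of $|\sigma|^J$. Proposition 3.2 gives $(\mathrm N_J)$. The last assertion follows from Corollary 3.3. □

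We finally compare subspaces with polynomial curves. Let $D(p,q,l)$ be the least integer $D$ with the following property. For every $n$ and a generic family, each feasible point $x_0$ that is not a local solution admits a polynomial curve $x(t)$ of degree at most $D$, with $x(0)=x_0$, whose points are better than $x_0$ for small $t>0$.

**Theorem 5.3.**

(i) *For an absolute constant $K$,*
$$
D(p,q,l)\le(p+q+l+1)^{K((p+q)^{1/3}+q+l)}.
$$

(ii) *If $p+q\ge256$, then $D(p,q,0)>2^{(p+q)^{1/4}-2}$. More precisely, for some $n$, every family in a nonempty open set of unconstrained families has a point $x_0$ that is not a local solution, although no polynomial curve $x(t)$ of degree at most $2^{(p+q)^{1/4}-2}$ with $x(0)=x_0$ has better points for arbitrarily small $t>0$.*

(iii) *As $p\to\infty$, one has $D(p,1,\lfloor p^{1/3}\rfloor)=\exp(p^{1/3+o(1)})$.*

Part (ii) applies directly to contingent derivatives. Suppose that, in an unconstrained problem, the contingent derivative of $F$ of order $M$ in directions $(u_i,v_i)\in X\times(-C)$ meets $-\operatorname{int}C$. Replacing the convergent last direction by its limit changes $f$ by $o(t^M)$. We thus obtain a polynomial curve of degree at most $M$ with better points for arbitrarily small $t$. Hence the contingent condition needs order greater than $2^{(p+q)^{1/4}-2}$ on an open set of families, whereas the radial-asymptotic condition of order $p+q+1$ suffices generically.

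The proof of (i) uses, in the spirit of Barvinok [2], that a system of few quadratic inequalities has few critical points. The examples in (ii) and (iii) use repeated squaring, a device familiar from Łojasiewicz exponents [13].

*Proof.* (i) The proof of Theorem 5.1 provides a descent arc $\gamma$ of index at most $\nu=p+q+1$, with exponent $\theta\le\nu$. Replacing $\gamma$ by $\gamma_\theta$ and restricting to $\Pi_\theta$, we may assume that $n\le\nu$.

*Step 1: a few coordinates determine the arc up to $o(t^{\theta/3})$.* For a list $y$ of coordinates and $0\le i\le3$, let $N_i(y)$ be the number of orders at most $i\theta/3$ of polynomials in $y$ along $\gamma$. Then $N_i(\emptyset)=1$ and $N_3(y)\le\nu+1$. Polynomials of degree at most $\nu$ realize all these orders.

Call a coordinate $x_j$ *captured* by $y$ if
$$
x_j=U(y)/V(y)+o(t^{\theta/3})
$$
along $\gamma$, for polynomials $U,V$ of degree at most $\nu$ such that $V$ is nonzero along $\gamma$.

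Suppose that $x_j$ is not captured. For each $i$, choose a space $\mathcal U_i$ of polynomials in $y$ of degree at most $\nu$, of dimension $N_i(y)$, whose nonzero members have order at most $i\theta/3$. Let $1\le i\le3$, and let $(U,V)\in\mathcal U_i\times\mathcal U_{i-1}$ be nonzero. If $Vx_j-U$ were $o(t^{i\theta/3})$, then $V\ne0$, and division by $V$ would show that $x_j$ is captured. Hence
$$
N_i(y,x_j)\ge N_i(y)+N_{i-1}(y).
$$

After adjoining $d$ uncaptured coordinates in succession, we get $\binom{d+3}3\le\nu+1$. The process therefore stops with $d\le(6\nu+6)^{1/3}$. Taking a common denominator, we obtain a rational map $\Psi=U/V$ from $\mathbb R^d$ to $\mathbb R^n$, with $\deg U,\deg V\le\nu^2$, such that
$$
\gamma(t)=\Psi(y(t))+o(t^{\theta/3}).
$$

*Step 2: the remaining problem is quadratic.* Let $P$ be the Taylor polynomial of $H$ of degree $\nu$. Let $Q_i(y,z)$ be the Taylor polynomial of degree two of $z\mapsto P_i(\Psi(y)+z)$. For a constant $\kappa$, let $\Omega_\varepsilon$ be the set of $(y,z)$ with $V(y)\ne0$ at which the $r+3$ functions
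$$
-Q_i(y,z)-\kappa\varepsilon^3\ \ (i\le r),\qquad
\varepsilon^2-\|z\|^2,\qquad
\varepsilon^6-\|\Psi(y)\|^{2\nu+2},\qquad
1-\|y\|^2
$$
are positive. On this set, $H_i(\Psi(y)+z)=Q_i(y,z)+O(\varepsilon^3)$, with a constant independent of $\kappa$. Fix $\kappa$ so large that, for small $\varepsilon$,
$$
H(\Psi(y)+z)\le-\varepsilon^3e\quad\text{on }\Omega_\varepsilon.\tag{5.2}
$$
For $\varepsilon=c_1t^{\theta/3}$ with $c_1>0$ small, the point $(y(t),\gamma(t)-\Psi(y(t)))$ lies in $\Omega_\varepsilon$ for small $t$. So $\Omega_\varepsilon$ is nonempty for all small $\varepsilon>0$.

Multiply the $r+3$ functions by $V^{2\nu+4}$. We obtain polynomials $G_i$ in $(\varepsilon,y,z)$ which vanish where $V=0$. They have degree at most $2$ in $z$ and at most $\Delta-1$ in $y$, where $\Delta=O(\nu^3)$. The set $\Omega_\varepsilon=\{G_i>0\text{ for all }i\}$ is bounded.

For $a\in\mathbb R^{d+n}$, choose a maximizer of $\sum_i\log G_i+\langle a,(y,z)\rangle$ on $\Omega_\varepsilon$ that depends semialgebraically on $\varepsilon$. With $\mu_i=1/G_i$, it solves
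$$
\mu_iG_i=1\quad(i\le r+3),\qquad \sum_i\mu_i\nabla_{(y,z)}G_i=-a.\tag{5.3}
$$
The complex solutions, with $\varepsilon$ variable, form the fiber over $a$ of a regular map from a variety of dimension $d+n+1$ to $\mathbb C^{d+n}$. Choose a real $a$ for which this fiber has dimension at most one. Then (5.3) has finitely many complex solutions for all but finitely many $\varepsilon$.

Group the unknowns as $z$ and $(y,\mu)$, and put $d'=d+r+3$. Of the equations, $n$ have degree at most one in $z$, and the other $d'$ have degree at most two. All have degree at most $\Delta$ in $(y,\mu)$. By the multihomogeneous Bézout theorem [14], the number of isolated solutions is at most the coefficient of $S^nT^{d'}$ in $(S+\Delta T)^n(2S+\Delta T)^{d'}$. This coefficient is at most
$$
N=\big(2\Delta(n+d')\big)^{d'}.
$$

Let $N_0$ be the least common denominator of the exponents in the Puiseux expansion of our solution. Its $N_0$ conjugates are distinct solutions of (5.3), so $N_0\le N$. The point $\Psi(y)+z$ tends to $0$ and is analytic in $\sigma=\varepsilon^{1/N_0}$. By (5.2), its Taylor polynomial of degree $3N_0$ in $\sigma$ satisfies $H<0$ for small $\sigma>0$. Since $r\le q+l$, the bound $3N$ has the required form.

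(ii) Put $c=\lfloor(p+q)^{1/4}\rfloor-3\ge1$. In the variables $(s,x)\in\mathbb R\times\mathbb R^c$, let
$$
h_1=x_1^2-s^9,\qquad h_i=x_i^2-s^4x_{i-1}\quad(2\le i\le c),\qquad \Phi^0=\sum_ih_i^2-s^{19}.
$$
Form $\Phi$ by adding to $\Phi^0$ every nonconstant monomial $s^jx^\alpha$ with $j\le19$ and $|\alpha|\le4$, each multiplied by its own parameter. This uses $20\binom{c+4}4-1\le p+q-1$ parameters.

For $\tilde\Phi$ close to $\Phi$, the inverse function theorem gives a parameter $w_0$ at which all the corresponding Taylor coefficients at the origin agree with those of $\Phi^0$. Thus
$$
\tilde\Phi(w_0,s,x)-\tilde\Phi(w_0,0,0)=\Phi^0(s,x)+O(s^{20}+\|x\|^5).
$$
Along the arc $x_i=s^{4+2^{-i}}$, $s>0$, this equals $-s^{19}+O(s^{20})$. So the origin is not a local minimizer.

At a better point, $\sum_ih_i^2\le s^{19}+O(s^{20}+\|x\|^5)$. The definition of the $h_i$ then gives
$$
\|x\|^4=O(s^8\|x\|^2+s^{18}+\|x\|^5),
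$$
so $\|x\|=O(s^4)$ near the origin. Consequently $s>0$ and $h_i=O(s^{19/2})$. By induction on $i$,
$$
|x_i|=(1+o(1))\,s^{4+2^{-i}}.
$$
On a polynomial curve with better points for arbitrarily small $t$, the orders of $x_c$ and $s$ therefore have ratio $4+2^{-c}$. The order of $s$ is then divisible by $2^c$. The degree of the curve exceeds $2^{c+2}\ge2^{(p+q)^{1/4}-2}$.

(iii) The upper bound follows from (i). For the lower bound, let $p$ be large, put $c=\lfloor p^{1/3}/3\rfloor-1$, and take
$$
h_1=x_1^2-s^7,\qquad h_i=x_i^2-s^3x_{i-1}\quad(2\le i\le c).
$$
Minimize $-s$ subject to the $2c$ constraints $\pm h_i-s^8\le0$, and let the remaining constraints be inactive. To each of the $2c$ constraints add every monomial $s^jx^\alpha$ with $j\le8$ and $|\alpha|\le2$, multiplied by its own parameter. This uses $9c(c+1)(c+2)\le p$ parameters.

As in (ii), every nearby family has a parameter at which these constraint functions equal
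$$
\pm h_i-s^8+O(|s|^9+\|x\|^3).
$$
For small $s>0$, the arc $x_i=s^{3+2^{-i}}$ is feasible and lowers the objective. So the origin is not a local solution.

At any nonzero feasible point near the origin, the argument of (ii) gives first $\|x\|=O(|s|^3)$ and $h_i=O(s^8)$. It then gives $s>0$ and $|x_i|=(1+o(1))s^{3+2^{-i}}$. A polynomial curve of better points must therefore have degree greater than $2^c$. □

**Remark 5.4.** The bounds of Theorem 4.1 are exact in all cases, but two gaps remain for generic families. For $q\ge2$ and $l=0$, Theorem 5.1 and Proposition 5.2 determine the necessary subspace dimension only to within $q-1$. For fixed $q$ and $l=0$, Theorem 5.3 places $\log D(p,q,0)$ between a constant multiple of $p^{1/4}$ and $p^{1/3+o(1)}$, and we do not determine the exponent.
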